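# The exact minimax risk of linear ill-posed problems with a Gaussian overcomplete dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pensky (2016) solved linear inverse problems by inverting the elements of an overcomplete dictionary and applying a weighted Lasso. We determine how far the resulting risk bounds can be improved. The model is $n$-dimensional, the singular values of the operator decay at most polynomially, and the solution is a combination of $s$ out of $p\ge n$ dictionary elements, where $s\to\infty$, $p/s\to\infty$ and $H=s\log(p/s)=o(n)$.

For a realized Gaussian dictionary we find the minimax risk with its exact asymptotic constant. It solves an explicit equation in the singular values, which differs from Shannon's capacity equation. If the singular values are $k^{-\rho}$, the Lasso based on inverse images exceeds this risk, for every choice of the penalty parameter, at least by the asymptotic factor $(1-4\rho^2)^{-1}$ when $\rho<1/2$. It loses at least a logarithmic factor when $\rho=1/2$, and at least a factor of order $(n/H)^{2\rho-1}$ when $\rho>1/2$.

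We also bound from below the remainder of an oracle inequality in terms of its leading constant, for every incoherent, nearly tight frame. For the Gaussian dictionary, and for leading constants above a fixed level, partial inversion of the operator attains this bound up to a constant factor.

**AMS Subject Classification:** Primary 62C20. Secondary 62G05, 62J07.

## 1. Introduction

Consider the equation
$$y=Qf+\sqrt\varepsilon\,\eta ,\tag{1.1}$$
where $f\in\mathbb R^n$ is unknown, $\eta$ is a standard normal vector, and the known $n\times n$ matrix $Q$ has singular values $\lambda_1\ge\dots\ge\lambda_n>0$. Let $W$ be a dictionary with columns $\varphi_1,\dots,\varphi_p$, and write $f_t=Wt$.

For columns of unit norm, Pensky [14] proposed to solve $Q^T\psi_j=\varphi_j$, to set $\nu_j=\|\psi_j\|$, and to estimate $f$ by $f_{\hat\theta(\alpha)}$, where
$$\hat\theta(\alpha)\in\arg\min_t\Big\{\|f_t\|^2-2\sum_j\langle y,\psi_j\rangle t_j+\alpha\sum_j\nu_j|t_j|\Big\}.\tag{1.2}$$
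Under a compatibility condition, this estimator satisfies an oracle inequality with leading constant one. The remainder for a set $J$ of dictionary elements has order $\varepsilon\log p\sum_{j\in J}\nu_j^2$, so $\nu_j^2$ is the price of using $\varphi_j$. Gupta and Pensky [10] introduced random dictionaries, Gaussian ones in particular, in order to meet the compatibility condition. Abramovich, De Canditiis and Pensky [1] obtained the same price under weaker conditions by model selection and aggregation.

In [1] and [14] the bounds are compared with the risk of the best projection estimator, which itself inverts $Q$ completely. This comparison leaves open whether every estimator has to pay the price $\nu_j^2$.

Existing results on sparse regression do not settle the question. The exact minimax constant for an isotropic Gaussian design is due to Su and Candès [17] and Guo et al. [9], and corresponds to $Q=I$. The lower bounds of Candès and Davenport [7] and Verzelen [20] apply to the design $QW$, but use only its dimensions and the norms of its columns. Pathak and Ma [13] study the worst design with a given smallest singular value. Reeves, Xu and Zadik [16] find a sharp threshold of capacity type for a binary signal that is independent of the design. Chaabouni and Gamarnik [8] give sufficient conditions for support recovery with two noise levels.

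We obtain three results, under the assumptions of Section 2.

1. For a Gaussian dictionary, the minimax risk over $s$-sparse solutions is asymptotically equal to the root $r^2$ of
$$\sum_{k=1}^n h\Big(\frac{r^2\lambda_k^2}{n\varepsilon}\Big)=s\log\frac ps,\qquad h(a)=\min_{v>0}\frac{v-1-\log v+\log(1+av)}2 .\tag{1.3}$$
2. For the same dictionary, estimator (1.2) pays the full price however it is tuned. It therefore loses a power of $n/(s\log(p/s))$ once the degree of ill-posedness exceeds $1/2$.
3. In an oracle inequality with a bounded leading constant, the average price of [14] is unavoidable for every incoherent tight frame. For a Gaussian dictionary we find the rate at which the price falls as the leading constant grows.

Section 2 fixes notation, and Section 3 explains the results informally. Sections 4 and 5 treat the minimax risk and the oracle inequalities. Section 6 gives applications and Section 7 a discussion. All proofs are in Section 8.

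## 2. Notations and assumptions

- $\|\cdot\|$ is the Euclidean or the spectral norm. A vector is $s$-sparse if $\|t\|_0\le s$.
- $\delta_l(A)$ is the maximum of $|\|At\|^2-1|$, and $\lambda_{\min}(l)$ is the minimum of $\|Wt\|^2$, over $l$-sparse unit vectors $t$.
- $H=s\log(p/s)$.
- The letters $c,C$ denote positive constants that may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$, and $a\sim b$ if $a/b\to1$.

Limits are taken as $n\to\infty$, and $Q,\varepsilon,p,s$ may depend on $n$. We use two assumptions.

**(B1)** For fixed $C_0,\rho_0\ge1$, one has $\lambda_k\le C_0(l/k)^{\rho_0}\lambda_l$ whenever $k\le l\le n$.

**(B2)** $p\ge n$, $\ s\to\infty$, $\ p/s\to\infty$ and $H/n\to0$.

Assumption (B2) implies $s=o(H)$ and $\log n\le\log p=o(H)$.

The minimax risk of a dictionary is
$$R(W)=\inf_{\hat f}\sup_{\|\theta\|_0\le s}\mathbb E\|\hat f-f_\theta\|^2 ,$$
where the expectation is over the noise only. The *Gaussian dictionary* has independent $N(0,1/n)$ entries. Normalizing its columns does not change $R(W)$. Finally, put
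$$\nu^2=\frac1n\sum_{k=1}^n\lambda_k^{-2},\qquad \nu^2(m)=\Big(\frac1n\sum_{k=1}^n\min(\lambda_k,\lambda_m)^2\Big)^{-1}.$$
For a tight frame with unit columns, $\nu^2$ is the average of the prices $\nu_j^2$. For the normalized Gaussian dictionary, all the prices are asymptotically equal to $\nu^2$. Under (B1), $\nu^2(n)=\lambda_n^{-2}\asymp\nu^2$, and $\nu^2(m)\asymp\nu^2(m')$ whenever $m\asymp m'$.

## 3. Advantages of partial inversion

From now on we use the singular bases of $Q$, so that $Q=\mathrm{diag}(\lambda_k)$. This does not change the law of the Gaussian dictionary.

The images $Q\varphi_j$ are coherent when a few coordinates dominate them. Complete inversion makes all $n$ coordinates equally large. However, there are only about $e^H$ supports, and of order $H$ equal coordinates are enough to separate them. We therefore flatten only the first $m$ singular values:
$$\bar y_k=\nu(m)\min(1,\lambda_m/\lambda_k)\,y_k,\qquad A_m=\nu(m)\,\mathrm{diag}\big(\min(\lambda_k,\lambda_m)\big)W .$$
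To these data we apply iterative hard thresholding [5]:
$$\theta^{(0)}=0,\qquad \theta^{(i+1)}=\mathcal H_s\big(\theta^{(i)}+A_m^T(\bar y-A_m\theta^{(i)})\big).\tag{3.1}$$
Here $\mathcal H_s$ keeps the $s$ entries of largest modulus. We stop as soon as $2^{-i}\|\bar y\|\le\sqrt\varepsilon\,\nu(m)$, and call the result $\hat\theta_m$. The price falls from $\nu^2$ to $\nu^2(m)$. In exchange, a squared approximation error may be magnified by a factor $n/m$.

Equation (1.3) has the following heuristic explanation. Put
$$a_k=r^2\lambda_k^2/(n\varepsilon).$$
Take about $e^H$ nearly orthogonal sparse vectors of norm $r$. In units of the noise, the coordinates of their images typically have variances $a_k$. A fraction $\exp\{-\frac12\sum(v_k-1-\log v_k)\}$ of these vectors have the smaller variances $a_kv_k$. The data can distinguish at most $\exp\{\frac12\sum\log(1+a_kv_k)\}$ vectors of this kind. The least favorable choice of the $v_k$ gives (1.3), whereas $v_k=1$ gives Shannon's formula.

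## 4. The minimax risk and the risk of the Lasso

The function $h$ increases continuously from $0$ to $\infty$, so (1.3) has a unique root $r^2$.

**Theorem 1.** *Let (B1) and (B2) hold, and let $W$ be the Gaussian dictionary. Then $R(W)/r^2\to1$ in probability. Moreover, $r^2\asymp\varepsilon H\nu^2(\lceil H\rceil)$.*

The next statement bounds the actual risk of (1.2) from below. The penalty parameter may be chosen with knowledge of both $y$ and $f$.

**Theorem 2.** *Let (B1) and (B2) hold, and apply (1.2) with the normalized Gaussian dictionary. For every $\delta>0$, with probability tending to one over the dictionary,*
$$\sup_{\|\theta\|_0\le s}\mathbb E\inf_{\alpha\ge0}\|f_{\hat\theta(\alpha)}-f_\theta\|^2\ge(2-\delta)\,\varepsilon H\nu^2 .$$

## 5. Oracle inequalities

Now let $f$ be arbitrary. The smallest remainder in an oracle inequality with leading constant $K$ is
$$\Delta_K(W)=\inf_{\hat f}\sup_{f\in\mathbb R^n}\Big\{\mathbb E\|\hat f-f\|^2-K\min_{\|t\|_0\le s}\|f-f_t\|^2\Big\}.$$
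Put $\Delta_\infty(W)=R(W)$ and $m_K=\lceil\max(H,n/K)\rceil$.

**Theorem 3.** *Let (B1) and (B2) hold. There are constants $c,C$, depending only on $C_0$ and $\rho_0$, with the following properties.*

*(a) For all large $n$, every dictionary with $\|W\|^2\le9p/n$ and $\lambda_{\min}(2s)\ge1/2$ satisfies*
$$\Delta_K(W)\ge c\,\varepsilon H\nu^2(m_K),\qquad 1\le K\le\infty .$$

*(b) With probability tending to one, the Gaussian dictionary satisfies the conditions of (a), and*
$$\Delta_K(W)\le C\,\varepsilon H\nu^2(m_K),\qquad C\le K\le\infty .$$
*The upper bound is attained by $f_{\hat\theta_m}$ with some $m\asymp m_K$.*

A tight frame with unit columns has $\|W\|^2=p/n$. The case $K=\infty$ therefore shows that no incoherent tight frame improves on the order of the risk in Theorem 1.

**Remark 1 (The role of the price $\nu^2$).** For bounded $K$, part (a) gives a remainder of order at least $\varepsilon\nu^2s\log(p/s)$. For the Gaussian dictionary, this differs from the order of the remainders in [1, 10, 14] only in having $\log(p/s)$ in place of $\log p$. Thus the full price is necessary if the approximation error may be magnified only by a constant factor.

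## 6. Applications

### 6.1. Polynomially decaying singular values

For $\rho>1/2$, define in terms of the beta function
$$I_\rho=\frac{2\rho}{2\rho+1}\,\mathrm B\Big(\frac1\rho,\,1-\frac1{2\rho}\Big).$$

**Corollary 1.** *Let (B2) hold and let $W$ be the Gaussian dictionary. Let $\lambda_1,\dots,\lambda_n$ be the first terms of a fixed nonincreasing sequence with $\lambda_k\sim k^{-\rho}$. Then $R(W)$ is equivalent, in probability, to the quantity in the second column below. The maximal risk of (1.2), under any tuning, exceeds $R(W)$ at least by the factor in the third column, multiplied by $1-o_P(1)$.*

| Degree | Minimax risk | Factor lost by (1.2) |
|---|---|---|
| $0\le\rho<1/2$ | $2(1-2\rho)\,\varepsilon n^{2\rho}H$ | $1/(1-4\rho^2)$ |
| $\rho=1/2$ | $2\varepsilon nH/\log(n/H)$ | $\frac12\log(n/H)$ |
| $\rho>1/2$ | $\varepsilon n\,(H/I_\rho)^{2\rho}$ | $\frac{2}{2\rho+1}I_\rho^{2\rho}\,(n/H)^{2\rho-1}$ |

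The operator in the simulations of [10] has $\rho=1/2$, which is the boundary case.

### 6.2. Laplace deconvolution

The simulations of [1] and [14] use the operator $(Qf)(x)=\int_0^xe^{-(x-t)}f(t)\,dt$. On $[0,1]$ its singular values are $(1+\omega_k^2)^{-1/2}\sim(\pi k)^{-1}$, where $\omega_k$ are the positive roots of $\tan\omega=-\omega$. Restrict $Q$ to its first $n$ singular functions, take the Gaussian dictionary in their span, and assume (B2). Since $I_1=4/3$,
$$R(W)\sim\frac{9\pi^2}{16}\,\varepsilon nH^2 .$$
The maximal risk of (1.2) is asymptotically at least $\frac{2\pi^2}{3}\varepsilon n^2H$.

Replacing $h(a)$ by $\frac12\log(1+a)$ in (1.3) would give the constant $4$ instead of $9\pi^2/16\approx5.55$. The capacity equation therefore underestimates the minimax risk.

## 7. Discussion

In the regime studied here, the leading constant decides how far the bounds of [14] can be improved. With a bounded leading constant they have the right order, apart from the argument of the logarithm. For solutions that are sparse in a Gaussian dictionary they can be improved down to the root of (1.3), and no further.

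The results have several limitations. Our estimators use $s$ and $\varepsilon$. The one that attains the exact constant takes exponential time, and for (3.1) we prove only the optimal order. The exact constant is established only for Gaussian dictionaries. Finally, (B1) excludes exponentially decaying singular values.

## 8. Proofs

The ratios in the theorems do not depend on $\varepsilon$, so we choose $\varepsilon$ such that $r=1$. Write the Gaussian dictionary as $W=G/\sqrt n$, where $G$ has rows $g_k$. If $f=f_\theta$, the data divided by $\sqrt\varepsilon$ are
$$Y_k=\sqrt{a_k}\,\langle g_k,\theta\rangle+z_k,\qquad\text{where }\ \sum_kh(a_k)=H\tag{8.1}$$
and the $z_k$ are independent standard normal variables.

The minimizer $v=v(a)\in(0,1]$ in (1.3) solves $av^2=1-v$, or equivalently $1+av=1/v$. It follows that $1-v\asymp\min(a,1)$ and
$$h(a)=-\log v-\frac{1-v}2,\qquad h'(a)=\frac{v^2}2,\qquad \frac{1-v}2\le h(a)\le\frac12\log(1+a).\tag{8.2}$$

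### 8.1. Auxiliary statements

**Lemma 1.** *Under (B1) and (B2), the following hold for large $n$.*

*(a) $\sum_k\min(a_k,1)\asymp H$.*

*(b) $\sum_{a_k>B}\log(1+a_k)\le\omega(B)H$, where $\omega$ does not depend on $n$ and $\omega(B)\to0$ as $B\to\infty$.*

*(c) For $0<\delta<1$, $\ \sum h((1+\delta)a_k)\ge(1+c\delta)H$ and $\sum h((1-\delta)a_k)\le(1-c\delta)H$.*

*(d) For fixed $N>0$, $\ \varepsilon H\nu^2(\lceil NH\rceil)\asymp r^2=1$.*

**Proof.** The upper bound in (a) follows from (8.2). With $\gamma=1/(4\rho_0)$, assumption (B1) gives
$$\sum_{k\le m}a_k^\gamma\le Cm\,a_m^\gamma .\tag{8.3}$$
By the upper bound in (a), $a_m<1$ for some $m\le CH$. Hence $\sum_{a_k\ge1}a_k^\gamma\le CH$, which implies (b).

Choose $B\ge1$ with $\omega(B)\le1$. Then $H/2\le\sum_{a_k\le B}h(a_k)\le\frac B2\sum\min(a_k,1)$, which completes (a). For $0<x\le2$, the derivative of $\sum h(xa_k)$ is at least $\sum a_kh'(2a_k)\ge cH$. This gives (c).

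For (d), let $m=\lceil NH\rceil$ and $\beta=\sum_k\min(a_k,a_m)=1/(\varepsilon\nu^2(m))$. Parts (a) and (b) show that $a_m\le C$ and $\beta\le CH$. If $a_m$ exceeds a small constant, (a) gives $\beta\ge cH$. Otherwise, by (8.3), the indices $k\le m$ contribute at most half of the lower bound in (a). Then $\beta\ge\sum_{k>m}a_k\ge cH$. ∎

We use the following standard consequence of Bernstein's inequality and a net argument (see [19]). Fix an integer $l$. For numbers $c_k\ge0$ with sum $c_+$ and maximum $c_*$, with probability at least $1-e^{-H}$,
$$\Big|\sum_kc_k\langle g_k,t\rangle^2-c_+\Big|\le C_l\big(\sqrt{Hc_*c_+}+Hc_*\big)\quad\text{for all $ls$-sparse unit vectors }t.\tag{8.4}$$
For the matrix $A_m$ one has $c_+=1$ and $c_*\le1/m$. Since $ne^{-H}\to0$, there is a constant $N_0$ such that, with probability tending to one,
$$\delta_{3s}(A_m)\le C\sqrt{H/m}\le1/4\qquad\text{for all } N_0H\le m\le n.\tag{8.5}$$
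Likewise, $\delta_{ls}(W)\to0$ in probability for every fixed $l$.

**Lemma 2.** *Let (8.5) hold and $N_0H\le m\le n$. For any $f$, any $s$-sparse $\theta$ and any $x>0$, with probability at least $1-e^{-x}$,*
$$\|\hat\theta_m-\theta\|^2\le C\Big[\frac nm\|f-f_\theta\|^2+\varepsilon\nu^2(m)(H+x)\Big].$$

**Proof.** We follow [5]. Write $\bar y=A_m\theta+e$ and $E=\max_{|J|\le2s}\|(A_m^Te)_J\|$. Restricting (3.1) to the union of the supports of $\theta$ and $\theta^{(i+1)}$ gives
$$\|\theta^{(i+1)}-\theta\|\le2\delta_{3s}(A_m)\|\theta^{(i)}-\theta\|+2E .$$
Thus $\|\theta^{(i)}-\theta\|\le2^{-i}\|\theta\|+4E$. Also $\|\theta\|\le C(\|\bar y\|+E)$ by (8.5). The stopping rule therefore gives $\|\hat\theta_m-\theta\|\le C(E+\sqrt\varepsilon\,\nu(m))$.

The vector $e$ is Gaussian with covariance at most $\varepsilon\nu^2(m)I$. Its mean has squared norm at most $\nu^2(m)\lambda_m^2\|f-f_\theta\|^2\le(n/m)\|f-f_\theta\|^2$. Gaussian concentration and a union bound over $J$ finish the proof. ∎

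### 8.2. Proof of the lower bound in Theorem 1

The prior has to depend on $G$. We construct it by planting a vector with a small image, and then coupling the planted matrix with a Gaussian one. Planting is familiar from random constraint satisfaction [2], the splitting by overlap from [16], and the use of transportation inequalities in coding theory from [12].

Fix $\delta,\kappa\in(0,1)$. Throughout this subsection replace $a_k$ by $(1-\delta)a_k$, which amounts to multiplying $\theta$ by $\sqrt{1-\delta}$. Take $s$ disjoint blocks of $M=\lfloor p/s\rfloor$ indices, and put $H'=s\log M\sim H$. By Lemma 1(c), $\sum h(a_k)\le(1-\gamma)H'$ for some fixed $\gamma>0$.

Let $\mathcal T$ consist of the $M^s$ unit vectors having exactly one nonzero entry, equal to $s^{-1/2}$, in each block. Fix a large $B$, and put $\mathcal I=\{k:a_k\le B\}$ and $v_k=v(a_k)$.

**Step 1: the planted model.** Under $\tilde{\mathbb P}$, let $\theta$ be uniform on $\mathcal T$. Given $\theta$, and independently for $k\in\mathcal I$, let
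$$\tilde g_k\sim N\big(0,I-(1-v_k)\theta\theta^T\big),\qquad \tilde Y_k=\sqrt{a_k}\langle\tilde g_k,\theta\rangle+z_k .$$
Then $\tilde Y_k\sim N(0,1/v_k)$. Under a reference law, let $\tilde Y$ have this same distribution, and let $\tilde G$ be an independent standard Gaussian matrix.

Let $\ell(t)$ be the likelihood ratio of $(\tilde G,\tilde Y)$ given $\theta=t$. The unconditional likelihood ratio is $Z=M^{-s}\sum_t\ell(t)$. For a set $J$ of blocks, let $Z_J$ be the part of this sum over those $t$ that agree with $\theta$ exactly on $J$. Let $\ell_J$ be the likelihood ratio, given $\theta$, of $\tilde Y$ together with the columns selected by $\theta$ in the blocks $J$.

Denote by $\mathcal F$ the $\sigma$-field generated by $\theta$, $\tilde Y$ and all $s$ selected columns. The other columns are standard normal and independent of $\mathcal F$. Therefore
$$\tilde{\mathbb E}(Z_J\mid\mathcal F)\le M^{-|J|}\ell_J .\tag{8.6}$$

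Let $x=|J|/s>0$, and consider one row, dropping its index. The two laws differ only through the sum of the selected entries in $J$, divided by $\sqrt{|J|}$. Under $\tilde{\mathbb P}$, given $\tilde Y$, this variable is normal with variance $\sigma^2=1-x(1-v^2)$. Its conditional mean is centered normal with variance $\varsigma^2=xv(1-v)$. The contribution of the row to $\log\ell_J$ is therefore
$$-\log\sigma+\tfrac12\big[(\sigma N_1+\varsigma N_2)^2-N_1^2\big],$$
with independent standard normal $N_1,N_2$.

The expectation of this contribution is $-\frac12\log(1-x(1-v^2))-\frac12x(1-v)$. This function of $x$ is convex, vanishes at $0$, and equals $h(a)$ at $1$. Hence $\tilde{\mathbb E}\log\ell_J\le x(1-\gamma)H'$.

The quadratic form in brackets has spectral norm at most $1$, and squared Frobenius norm at most $5(1-v)\le10h(a)$. Put $V=\max_J(\log\ell_J-\tilde{\mathbb E}\log\ell_J)$, which is nonnegative since $\ell_\emptyset=1$. Bernstein's inequality gives
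$$\tilde{\mathbb P}(V>uH)\le2^s e^{-c\min(u,u^2)H},\qquad u>0,$$
with an absolute constant $c$. In particular, $\tilde{\mathbb E}V=o(H)$. By (8.6),
$$\tilde{\mathbb E}(Z_J\mid\mathcal F)\le\exp(V-\gamma H'|J|/s).\tag{8.7}$$
Jensen's inequality now yields
$$\tilde{\mathbb E}\log Z\le s\log2+\tilde{\mathbb E}V=o(H).\tag{8.8}$$

**Step 2: no fixed fraction of the planted support can be found.** Let $\theta'$ be a draw from the posterior distribution. The conditional probability that $\langle\theta,\theta'\rangle\ge\kappa$ is $\sum_{|J|\ge\kappa s}Z_J/Z$. Since $Z$ is a likelihood ratio, $\tilde{\mathbb P}(Z<e^{-uH})\le e^{-uH}$. With $u=\gamma\kappa/4$, inequality (8.7) gives
$$\tilde{\mathbb P}(\langle\theta,\theta'\rangle\ge\kappa)\le e^{-uH}+\tilde{\mathbb P}(V>uH)+2^se^{2uH-\gamma\kappa H'}\le e^{-c_1H}.$$
Here $c_1>0$ does not depend on $B$.

Let $\theta^\circ\in\mathcal T$ be any randomized guess based on $(\tilde G,\tilde Y)$. Suppose that $\theta$ agrees with $\theta^\circ$ on $J$ with posterior probability $\pi$. Then two posterior draws agree on $J$ with probability at least $\pi^2$. Summing over $|J|\ge\kappa s$ and using Jensen's inequality, we obtain
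$$\tilde{\mathbb P}(\langle\theta,\theta^\circ\rangle\ge\kappa)\le2^se^{-c_1H/2}\le e^{-c_1H/3}.\tag{8.9}$$

**Step 3: return to the Gaussian dictionary.** Talagrand's inequality [18] states that a law with Kullback–Leibler divergence $D$ from the standard Gaussian law can be coupled with it at mean squared distance at most $2D$. By (8.8), we can couple $\tilde G$ with independent standard normal rows $g_k$, $k\in\mathcal I$, so that $\sum_{\mathcal I}\mathbb E\|g_k-\tilde g_k\|^2=o(H)$.

Take these rows conditionally independent of $(\theta,z)$ given $\tilde G$. Add independent standard normal rows for $k\notin\mathcal I$, and define $Y$ by (8.1). Then $G$ is standard Gaussian, and $z$ is independent of $(\theta,G,\tilde G)$. Our prior is the conditional law of $\theta$ given $G$.

Define $Y^\circ_k=\tilde Y_k$ for $k\in\mathcal I$. For $k\notin\mathcal I$, let $Y^\circ_k\sim N(0,1+a_k)$ be independent of everything else. The divergence of the law of $(\theta,G,\tilde G,Y)$ from that of $(\theta,G,\tilde G,Y^\circ)$ is
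$$D=\frac12\sum_{k\in\mathcal I}a_k\mathbb E\langle g_k-\tilde g_k,\theta\rangle^2+\frac12\sum_{k\notin\mathcal I}\log(1+a_k)\le o(H)+\omega(B)H .$$

Let $\theta''$ be a posterior draw given $(G,Y)$. The same randomized rule applied to $(G,Y^\circ)$ is a guess covered by (8.9). For any event $E$ and laws $\mathbb P,\mathbb P^\circ$ at divergence $D$, one has $\mathbb P(E)\log(1/\mathbb P^\circ(E))\le D+\log2$. Taking $B$ and then $n$ large, we get
$$\mathbb P(\langle\theta,\theta''\rangle\ge\kappa)\le\frac{3(D+\log2)}{c_1H}\le\kappa .$$

Given $G$, the Bayes risk for $\theta$ equals $\frac12\mathbb E(\|\theta-\theta''\|^2\mid G)$. It never exceeds $1$, and its mean is at least $1-2\kappa$. It is thus at least $1-\sqrt\kappa$ with probability at least $1-2\sqrt\kappa$. Since $\theta-\theta''$ is $2s$-sparse, the Bayes risk for $f_\theta$ is at least $1-\delta_{2s}(W)$ times the Bayes risk for $\theta$. Restore the factor $1-\delta$, and let $\kappa,\delta\to0$. ∎

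### 8.3. Proof of the upper bound in Theorem 1

We process the coordinates one at a time with exponential weights, as in sequential prediction [3]. A row-by-row analysis for a signal independent of the design appears in [15]. Here the signal may depend on $G$. We therefore use a score whose mean at the true parameter does not depend on the current row.

Fix $T,U,\mu>0$. Let $w$ be a finitely supported probability measure on the ball $\{\|t\|\le T\}$ of $\mathbb R^p$. Let $P$ be the projector onto the eigenvectors of $\Sigma_w=\int tt^Tdw$ with eigenvalues above $\mu$. Given $a\ge0$, $g\in\mathbb R^p$ and $Y\in\mathbb R$, associate with each $t$ the quantities
$$d=(I-P)t,\qquad b=a\|d\|^2,\qquad v=v(b),\qquad \tau=\sqrt{1-v}=v\sqrt b,$$
$$\xi=\langle g,d\rangle/\|d\|,\qquad e=Y-\sqrt a\langle g,t\rangle .$$
Let $\bar\xi$ be the point of $[-U,U]$ nearest to $\xi$. The score of $t$ is
$$S(t)=-\log v-\tfrac12\tau^2e^2+\tau\bar\xi e,\tag{8.10}$$
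with $S(t)=0$ if $d=0$. By the definition of $P$,
$$\int\langle d,u\rangle^2dw\le\mu\|u\|^2\qquad\text{for all }u.\tag{8.11}$$

**Lemma 3.** *Given $B,T,\delta_1>0$ and an integer $L\ge1$, there exist $U$ and $\mu$, independent of $p$, with the following property. Let $a\le B$, $\|\vartheta\|\le T$ and $Y=\sqrt a\langle g,\vartheta\rangle+z$, where $g$ and $z$ are independent and standard normal. Then, for every $w$,*
$$\mathbb E_g\Big(\mathbb E_z\int \exp S(t)\,dw(t)\Big)^L\le1+\delta_1a .$$

**Proof.** Put $F(t)=\mathbb E_z\exp S(t)$ and $\zeta=\langle g,\vartheta-t\rangle$. Gaussian integration gives
$$\log F=-\log v-\frac12\log(1+\tau^2)+\frac{\tau^2\bar\xi^2+2\tau\sqrt a\,\bar\xi\zeta-\tau^2a\zeta^2}{2(1+\tau^2)} .\tag{8.12}$$

*Small $a$.* The constants in this part do not depend on $U$ or $\mu$, because $|\bar\xi|\le|\xi|$. Both $\tau^2$ and $-\log v$ equal $b+O(a^2)$. Hence $|\log F|\le Ca(1+\xi^2+\zeta^2)$ for $a\le1$. Moreover,
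$$\sqrt{ab}\,\mathbb E(\bar\xi\zeta)=\mathbb E(\xi\bar\xi)\,\big(a\langle d,\vartheta\rangle-b\big).$$
Substitution in (8.12) yields
$$\mathbb E\log F=\tfrac b2\,\mathbb E(\xi-\bar\xi)^2+a\,\mathbb E(\xi\bar\xi)\langle d,\vartheta\rangle+O(a^2).$$
For small $a$, the bound on $|\log F|$ gives $\mathbb EF^L\le1+L\,\mathbb E\log F+Ca^2$. By Jensen's inequality and (8.11),
$$\mathbb E\Big(\int F\,dw\Big)^L\le1+a\big[LT^2\,\mathbb E(\xi-\bar\xi)^2+LT\sqrt\mu+Ca\big].$$
Choose $a_0>0$ so small that this holds for $a\le a_0$ and that $Ca_0\le\delta_1/2$. The claim follows for $a\le a_0$, for all large $U$ and all small $\mu$.

*The range $a_0\le a\le B$.* Put $u=\sqrt b\,\xi$ and $u^*=\sqrt a\langle g,\vartheta-Pt\rangle$, so that $e=u^*+z-\sqrt b\,\xi$. Let $\phi$ be the standard normal density. Since $1+\tau\sqrt b=1/v$, for $|\xi|\le U$ we have
$$\phi(\xi)\exp S=v^{-1}\phi(\xi-\tau e)=v^{-1}\phi\big(\xi/v-\tau(u^*+z)\big).$$
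For fixed $u^*+z$, the right-hand side integrates to one over $\xi\in\mathbb R$. For all $\xi$, we have $\exp S\le v_0^{-1}\exp(U^2/2)$, where $v_0=v(BT^2)$. The Gaussian tail bound then gives
$$\int\phi(\xi)\exp S\,d\xi\le1+(v_0U)^{-1}\qquad\text{for fixed }u^*+z.\tag{8.13}$$
Fix $U$ large enough for the first part, and such that $(1+(v_0U)^{-1})^L\le1+\delta_1a_0/3$.

For $t_1,\dots,t_L$, let $\Gamma$ be the covariance matrix of the Gaussian vector $(u_i,u_i^*)_{i\le L}$. The quantity $\tau\bar\xi$ is the truncation of $vu$ at $\pm\tau U$. So, by (8.12), $F$ is a bounded continuous function of $(b,u,u^*)$. Consequently, $\mathbb E\prod_iF(t_i)$ is a continuous function of $\Gamma$ on the compact set of covariance matrices with $\mathrm{Var}\,u_i\le BT^2$ and $\mathrm{Var}\,u_i^*\le4BT^2$. Define
$$\chi(\Gamma)=\sum_{i\ne j}\mathrm{Cov}^2(u_i,u_j)+\sum_{i,j}\mathrm{Cov}^2(u_i,u_j^*).$$

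If $\chi=0$, the $u_i$ are independent of each other and of all the $u_j^*$. In that case (8.13) bounds the expectation by $1+\delta_1a_0/3$. By compactness, there is a constant $C$, independent of $\mu$, such that in all cases
$$\mathbb E\prod_iF(t_i)\le1+\tfrac23\delta_1a_0+C\chi(\Gamma).$$
The covariances in $\chi$ are $a\langle d_i,d_j\rangle$ and $a\langle d_i,\vartheta\rangle$. By (8.11), $\int\chi\,dw^{\otimes L}\le2L^2B^2T^2\mu$. Integrate the last display with respect to $w^{\otimes L}$ and take $\mu$ small. ∎

Let $\|u\|_*$ be the infimum of $\sum_i\|u_i\|$ over all decompositions $u=\sum_i u_i$ into $s$-sparse vectors. Then $\|u\|_*\le\sqrt2\|u\|$ for $2s$-sparse $u$. For any matrix $A$,
$$|\langle Au,Au'\rangle-\langle u,u'\rangle|\le\delta_{2s}(A)\|u\|_*\|u'\|_* .\tag{8.14}$$
For $|J|=s$, let $\Theta_J$ be the set of vectors of norm at most $T$ with at most $s$ nonzero entries outside $J$.

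**Lemma 4.** *Fix $\delta\in(0,1)$ and $T\ge1$. There is $\mu>0$ such that, with probability tending to one, $G$ has the following property. For each $J$, one can compute from the data (8.1) at most $n$ orthogonal projectors $P_k$ such that*

*(i) each $P_k$ has rank at most $T^2/\mu$, and $\|u\|_*\le T\sqrt{2/\mu}\,\|u\|$ on its range;*

*(ii) if the parameter is $\vartheta\in\Theta_J$, then $\min_k\|(I-P_k)\vartheta\|^2\le1+2\delta$ with probability $1-o(1)$, uniformly in $J$ and $\vartheta$.*

**Proof.** By Lemma 1, we can fix $\gamma\in(0,1/2)$ and $B$ such that $\mathcal I=\{k:a_k\le B\}$ satisfies
$$\sum_{\mathcal I}h((1+\delta)a_k)\ge(1+5\gamma)H,\qquad\sum_{\mathcal I}a_k\le C_1H .\tag{8.15}$$
Take $U$ and $\mu$ from Lemma 3, with $L=\lceil6/\gamma\rceil$ and $\delta_1=1/C_1$.

The set $\Theta_J$ is a union of at most $\binom ps$ balls of dimension $2s$. Take a net of mesh $1/\log(p/s)$ in each ball. The union $\mathcal N_J$ of these nets has at most $e^{(1+\gamma)H}$ points for large $n$. There are at most $e^{3H}$ pairs $(J,\vartheta)$ with $\vartheta\in\mathcal N_J$.

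Start with the uniform measure on $\mathcal N_J$, and go through $k\in\mathcal I$ in order. The current measure $w_k$ defines a projector $P_k$. Together with $(a_k,g_k,Y_k)$, it also defines a score $S_k$. Update the measure by
$$w_{k+1}(t)=w_k(t)\exp S_k(t)/Z_k,\qquad Z_k=\int\exp S_k\,dw_k .$$

The rank bound in (i) follows from $\mathrm{Tr}\,\Sigma_{w_k}\le T^2$. A vector $u$ in the range of $P_k$ equals $\int t\,\langle t,\Sigma_{w_k}^+u\rangle\,dw_k$, where $\Sigma^+$ denotes the pseudoinverse. By the Cauchy–Schwarz inequality, $\|u\|_*\le\sqrt2\,T(u^T\Sigma_{w_k}^+u)^{1/2}$. This proves (i).

To prove (ii), first let $\vartheta\in\mathcal N_J$. Its final weight is at most one, so
$$\sum S_k(\vartheta)\le(1+\gamma)H+\sum\log Z_k .\tag{8.16}$$
Put $M_k=\mathbb E_{z_k}Z_k$ and $b_k=a_k\|(I-P_k)\vartheta\|^2$. We need three estimates.

*First,* $w_k$ depends only on the earlier rows and the earlier noise. Successive applications of Lemma 3 give $\mathbb E\prod M_k^L\le e^H$, where the expectation is over both $G$ and $z$. Hence $\mathbb P(\sum\log M_k>\gamma H)\le e^{-5H}$. By Markov's inequality and a union bound, outside a set of matrices $G$ of probability at most $e^{-H}$,
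$$\mathbb P_\vartheta\Big(\sum\log M_k>\gamma H\ \Big|\ G\Big)\le e^{-H}\qquad\text{for all }J\text{ and all }\vartheta\in\mathcal N_J .$$
From now on fix $G$ with this property.

*Second,* $\prod Z_k/M_k$ is a martingale with mean one. It exceeds $e^{\gamma H}$ with probability at most $e^{-\gamma H}$.

*Third,* at $t=\vartheta$ the residual $e$ equals $z_k$. By (8.2) and (8.10),
$$S_k(\vartheta)=h(b_k)-\tfrac12\tau_k^2(z_k^2-1)+\tau_k\bar\xi_kz_k .$$
Here $b_k$, $\tau_k$ and $\bar\xi_k$ are determined by the earlier noise. For $0<x\le1/2$, Gaussian integration gives
$$\mathbb E_{z_k}\exp\{x(h(b_k)-S_k(\vartheta))\}\le\exp\{x^2(1+U^2)\tau_k^2\}.$$
Since $\tau_k^2\le T^2a_k$, a small fixed $x$ shows that $\sum S_k(\vartheta)\ge\sum h(b_k)-\gamma H$, except with probability $e^{-cH}$.

Together with (8.16), these estimates give $\sum h(b_k)\le(1+4\gamma)H$, except with probability $3e^{-cH}$. By (8.15), this forces $\|(I-P_k)\vartheta\|^2<1+\delta$ for some $k$.

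Now let $\vartheta\in\Theta_J$ be arbitrary, and let $\vartheta'$ be the nearest net point in the same ball. By (8.4), with probability tending to one over $G$,
$$D:=\sum_{\mathcal I}a_k\langle g_k,\vartheta-\vartheta'\rangle^2\le CH/\log^2(p/s)=o(H)$$
uniformly in $J$ and $\vartheta$. For any event $E$ determined by $(Y_k)_{k\in\mathcal I}$, the Cauchy–Schwarz inequality gives $\mathbb P_\vartheta(E)\le\mathbb P_{\vartheta'}(E)^{1/2}e^{D/2}$. Apply this to $E=\{\min_k\|(I-P_k)\vartheta'\|^2\ge1+\delta\}$. Since $\|\vartheta-\vartheta'\|\to0$, statement (ii) follows. ∎

**Completion of the proof of Theorem 1.** Fix $\delta\in(0,1/4)$. By adding Gaussian noise, split $y$ into three independent observations with noise levels $\varepsilon/\delta$, $\varepsilon/(1-2\delta)$ and $\varepsilon/\delta$. Averaging the final estimator over this randomization does not increase its risk. We work on the event of Lemma 4 intersected with (8.5). All bounds below are uniform in the $s$-sparse vector $\theta$.

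*Localization.* From the first observation compute $\theta^0=\hat\theta_m$, with $m=\lceil N_0H\rceil$. Put $\vartheta=\theta-\theta^0$. By Lemmas 1(d) and 2, $\mathbb E\|\vartheta\|^4\le C$, and $\|\vartheta\|\le T$ with probability $1-o(1)$ for some $T=T(\delta)\ge1$. On that event $\vartheta\in\Theta_J$, where $J$ is a set of size $s$ containing the support of $\theta^0$.

*Construction of a list.* Subtract $Qf_{\theta^0}$ from the second observation and rescale it. This gives model (8.1) with parameter $\sqrt{1-2\delta}\,\vartheta$. By Lemma 4, with probability $1-o(1)$,
$$\min_k\|(I-P_k)\vartheta\|^2\le\frac{1+2\delta}{1-2\delta}.$$

*Selection.* Form $\bar y$ from the third observation, with $m=\lceil NH\rceil$ for a large constant $N$. Put $\tilde\vartheta=A_m^T(\bar y-A_m\theta^0)$, and condition on the first two observations.

By (8.5), (8.14) and Lemma 4(i), the mean of $P_k(\tilde\vartheta-\vartheta)$ has norm at most $CT^2/\sqrt{\mu N}$. Choose $N$ so that this is at most $\delta/(2T)$. By the same facts and Lemma 1(d), the centered part is a Gaussian vector of bounded dimension with covariance $O(1/H)$. Since $\log n=o(H)$, with probability $1-o(1)$,
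$$\max_k\|P_k(\tilde\vartheta-\vartheta)\|\le\delta/T .$$

Let $\hat k$ maximize $\|P_k\tilde\vartheta\|$. Put $\hat\vartheta=P_{\hat k}\tilde\vartheta$ if this vector has norm at most $2T$, and $\hat\vartheta=0$ otherwise. The estimator is $\hat f=W(\theta^0+\hat\vartheta)$.

On the events above, $\hat\vartheta=P_{\hat k}\tilde\vartheta$ and $\|P_{\hat k}\vartheta\|^2\ge\max_k\|P_k\vartheta\|^2-4\delta$. Therefore
$$\|\hat\vartheta-\vartheta\|^2\le\frac{1+2\delta}{1-2\delta}+5\delta .$$
The norm $\|\hat\vartheta\|_*$ is always bounded, and $\mathbb E\|\vartheta\|_*^4\le C$. Hence the exceptional events contribute $o(1)$ to the risk. By (8.14), passing from $\|\hat\vartheta-\vartheta\|^2$ to $\|\hat f-f_\theta\|^2$ also costs $o(1)$, because $W=A_n$.

Thus $R(W)\le1+C\delta$ with probability tending to one, for an absolute constant $C$. The order of $r^2$ is given by Lemma 1(d). ∎

### 8.4. Proof of Theorem 2

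We balance the bias on large coefficients against the selection of false ones. Both mechanisms are studied for the usual Lasso by Bellec [4].

In this proof $W$ denotes the normalized dictionary. By (8.4), $\delta_{ls}(W)\to0$ in probability for each fixed $l$. Applying (8.4) with $c_k=\lambda_k^{-2}/n$ gives $\max_j|\nu_j/\nu-1|\to0$. In particular, $\kappa=\min_j\nu_j/\max_j\nu_j\to1$.

Let $\|u\|_W=\min\{\|t\|_1:Wt=u\}$, which is a norm on $\mathbb R^n$. Put $u_0=\sum_{j\le s}\varphi_j$. If $\delta_{2s}(W)<\sqrt2-1$, every $s$-sparse vector has the least $\ell_1$ norm among the vectors with the same image [6]. Hence $\|u_0\|_W=s$.

Put $\zeta=\sqrt\varepsilon\,Q^{-1}\eta$. Up to an additive constant, the objective in (1.2) is $\|f+\zeta-f_t\|^2+\alpha\sum\nu_j|t_j|$. Write $\hat f=f_{\hat\theta(\alpha)}$, $d=\hat f-f$ and $e=\zeta-d$. The optimality conditions give $|\langle e,\varphi_j\rangle|\le\alpha\nu_j/2$ and $\langle e,\hat f\rangle=\frac\alpha2\sum\nu_j|\hat\theta_j|$. So, for every $\alpha$,
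$$\langle e,\hat f\rangle\ge\kappa\,\|\hat f\|_W\max_j|\langle e,\varphi_j\rangle| .$$
Fix $W$ and $\zeta$, take $f=xu_0$, and let $x\to\infty$, with $\alpha$ depending on $x$ in any way. Dividing by $x$, we see that every finite limit point $d$ of the errors satisfies
$$\langle\zeta-d,u_0\rangle/s\ge\kappa\max_j|\langle\zeta-d,\varphi_j\rangle| .\tag{8.17}$$

Fix an integer $N$. Let $u_1$ be the sum of the $Ns$ elements $\varphi_j$, $j>s$, with the largest values of $\langle\zeta,\varphi_j\rangle$. Put $u=\kappa u_1/(Ns)-u_0/s$. Then (8.17) gives $\langle d,u\rangle\ge\langle\zeta,u\rangle$, and
$$\|u\|^2\le(1+o_P(1))(1+1/N)/s .$$

Given $\zeta$, its inner products with the unnormalized columns are independent $N(0,\|\zeta\|^2/n)$ variables. By (B1), $\|\zeta\|^2/n\sim\varepsilon\nu^2$ in probability. Hence the $Ns$ largest inner products all exceed $(1-o_P(1))\sqrt{2\varepsilon\nu^2\log(p/s)}$, while $\langle\zeta,u_0\rangle/s=O_P(\sqrt\varepsilon\,\nu)$. Consequently,
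$$\liminf_{x\to\infty}\ \inf_\alpha\|\hat f-f\|^2\ge(2-o_P(1))\frac N{N+1}\,\varepsilon H\nu^2 .$$
Apply Fatou's lemma conditionally on $W$, and take $N$ large. ∎

### 8.5. Proof of Theorem 3

(a) We use Fano's method, as in [7]. In each of $s$ disjoint blocks of size $M=\lfloor p/s\rfloor$, choose a position $j_i$ and a sign, uniformly and independently. Let $\theta$ have the entries $\pm\varrho/\sqrt s$ at these positions. The bound on $\|W\|$ gives $\mathbb Ef_\theta f_\theta^T\le(18\varrho^2/n)I$.

Suppose that the mutual information $I(\theta;y)$ is at most $H/8$. By independence, $\sum_iI(j_i;y)\le H/8$. By Fano's inequality, a posterior draw $\theta'$ then has the wrong position in at least $s/2$ blocks on average, for large $n$. Hence every estimator satisfies
$$\mathbb E\|\hat f-f_\theta\|^2\ge\tfrac12\mathbb E\|W(\theta-\theta')\|^2\ge\varrho^2/4 .\tag{8.18}$$

First take $f=f_\theta$. Then $I(\theta;y)\le\frac12\sum\log(1+18\varrho^2a_k)$. By Lemma 1(a,b), this is at most $H/8$ if $\varrho$ is a small constant. Lemma 1(d) now gives
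$$\Delta_K(W)\ge R(W)\ge c\,\varepsilon H\nu^2(\lceil H\rceil).$$
This settles the case $n/K\le H$.

If $n/K>H$, put $m=\lfloor n/(600K)\rfloor\asymp m_K$. Obtain $f$ from $f_\theta$ by setting its first $m$ coordinates to zero. Then
$$\mathbb E\|f-f_\theta\|^2\le\frac{18\varrho^2m}n,\qquad I(\theta;y)\le\frac{9\varrho^2}{n\varepsilon}\sum_{k>m}\lambda_k^2\le\frac{9\varrho^2}{\varepsilon\nu^2(m)} .$$
Choose $\varrho^2=\varepsilon H\nu^2(m)/72$. By (8.18),
$$\varrho^2/4\le2\Delta_K(W)+2(K+1)\,\mathbb E\|f-f_\theta\|^2\le2\Delta_K(W)+\varrho^2/8 .$$
Thus $\Delta_K(W)\ge\varrho^2/16$.

(b) The conditions of (a) follow from (8.5) and from the bound $\|G\|\le3\sqrt p$, which holds with probability tending to one [19]. Apply Lemma 2 with the best $s$-sparse approximation $f_\theta$ of $f$. Integrating the tail bound and using $\delta_{2s}(W)\le1/4$, we get
$$\mathbb E\|f_{\hat\theta_m}-f\|^2\le C_2\Big[\frac nm\|f-f_\theta\|^2+\varepsilon H\nu^2(m)\Big].$$
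For $K\ge C_2$, take $m=\lceil\max(N_0H,C_2n/K)\rceil$. ∎

### 8.6. Proof of Corollary 1

By monotonicity, it suffices to evaluate the sum in (1.3) when $r^2$ is a fixed multiple of the stated expression. Any fixed number of terms contributes $O(\log n)=o(H)$, so we may take $\lambda_k=k^{-\rho}$. Write $x=r^2/(n\varepsilon)$. By (8.2), $h(a)\le a/2$ and $h(a)=a/2+O(a^2)$.

If $\rho<1/2$, then $xn^{-2\rho}\to0$, and the sum is equivalent to $xn^{1-2\rho}/(2-4\rho)$.

If $\rho=1/2$, then $x\to\infty$ and $\log(n/x)\sim\log(n/H)$. The sum equals $\frac x2\log(n/x)+O(x)$.

If $\rho>1/2$, put $\gamma=1/(2\rho)$. Then $x^\gamma\asymp H$, and the sum is equivalent to $x^\gamma\int_0^\infty h(u^{-2\rho})\,du$. The substitution $a=(1-v)/v^2$ gives
$$\int_0^\infty h(u^{-2\rho})\,du=\int_0^\infty a^{-\gamma}h'(a)\,da=\frac12\int_0^1v^{2\gamma-1}(1-v)^{-\gamma}(2-v)\,dv=I_\rho .$$

Theorem 1 now gives the second column. The third column follows from Theorem 2 and $\nu^2\sim n^{2\rho}/(2\rho+1)$. ∎
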